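# A Tight Memory–Sample Trade-off for Streaming Bandits with Moderately Transitive Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC best-arm identification when $n$ arms arrive in a stream, at most $m$ of them fit in memory, and two stored arms can be compared in a noisy duel. With numerical rewards, Maiti, Patil and Khan attain the optimal sample complexity with $O(\log^* n)$ stored arms, and later work needs only one. We show that no such guarantee extends to duels satisfying moderate stochastic transitivity, although $O(n/\varepsilon^2)$ duels suffice offline.

For *worst-case order*, we prove that the single-pass sample complexity is $\tilde\Theta(n^2/(m\varepsilon^2))$ for all memory sizes from logarithmic to linear. Attaining the offline sample complexity requires storing $\Omega(n)$ arms.

For *random order*, or with a second pass, we show that $O(\log n)$ stored arms and $\tilde O(n/\varepsilon^2)$ duels are enough.

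## 1 Introduction

In best-arm identification, a learner samples $n$ alternatives, called arms, and must name a nearly best one. For numerical rewards and constant confidence, $\Theta(n/\varepsilon^2)$ samples are necessary and sufficient to come within $\varepsilon$ of the best mean (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). In the streaming version, only stored arms can be sampled, and a dropped arm is lost.

Assadi and Wang (2020) showed that one extra arm of memory gives the optimal sample complexity when the best arm leads by a known gap. Their algorithm uses only outcomes of comparisons. Maiti, Patil and Khan (2020) found that this approach breaks down without a gap. Using a staircase of closely spaced means, they defeated both that algorithm and the original version of a gap-free algorithm of Assadi and Wang. Their repair stores empirical means, and is sample-optimal with $O(\log^* n)$ arms. They also proposed a constant-memory heuristic for random order, and suggested that its analysis might help with worst-case order. Falahatgar et al. (2020) gave an optimal algorithm for random order, and Jin et al. (2021) obtained the optimal expected sample complexity in worst-case order with a single arm.

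With numerical rewards, then, small memory costs nothing. It is natural to ask whether this remains true for comparisons, or whether the staircase points to an obstacle for every algorithm.

Comparison models are usually classified by their degree of transitivity. Offline, linearly many duels suffice under strong stochastic transitivity (Falahatgar et al., 2017). They also suffice under moderate (or "medium") transitivity, while weak transitivity requires $\Omega(n^2)$ (Falahatgar et al., 2018). Moderate transitivity is thus the most general of the three classes with a linear offline bound. It includes all comparisons between jointly Gaussian rewards (Halff, 1976).

Existing lower bounds for streaming exploration concern instance-sensitive guarantees for the exact best arm (Assadi and Wang, 2022, 2024; Karpov and Wang, 2025) or sliding windows (Braverman et al., 2026). For the problem studied here, we know of no earlier lower bound above the offline $\Omega(n/\varepsilon^2)$.

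### 1.1 Our Contribution

The task is to find an *$\varepsilon$-winner*: an arm that no other arm beats with probability above $1/2+\varepsilon$.

**Lower bounds:** Every single-pass algorithm with success probability $2/3$ needs $\Omega(\varepsilon^{-2}n\sqrt{n/m})$ duels (Theorem 2). The optimal sample complexity therefore requires $m=\Omega(n)$. Our main lower bound is
$$\Omega\Big(\frac{n^2}{m\,\varepsilon^2\log^3 n}\Big)\qquad\text{for }\log n\le m\le n/40$$
(Theorem 3). It persists for correlated Gaussian arms even when each duel reveals both rewards (Corollary 4), so storing empirical means cannot circumvent it.

**A matching algorithm:** For $m\ge 2\lceil\log n\rceil+4$, we give a single-pass algorithm that uses $\tilde O(n^2/(m\varepsilon^2))$ duels (Theorem 5).

**Random order and two passes:** In either setting, $O(\log n)$ arms and $\tilde O(n/\varepsilon^2)$ duels suffice (Theorem 9). With logarithmic memory, worst-case order is thus harder than random order by a factor of $\tilde\Theta(n)$.

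### 1.2 Notation

We write $\log$ for the base-two logarithm and $\ln$ for the natural one. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\delta)$. For an integer $t\ge1$, $\nu(t)$ is the largest $\ell$ such that $2^\ell$ divides $t$. Throughout, $n\ge40$ and $\varepsilon,\delta\in(0,1/2)$.

## 2 Model and Problem Definition

An instance consists of $n$ arms and numbers $p_{ab}=-p_{ba}\in[-1/2,1/2]$, called *advantages*. In a duel between $a$ and $b$, arm $a$ wins with probability $1/2+p_{ab}$, independently of the past.

**Definition 1 (Moderate transitivity).** An instance is *moderately transitive* if there is a ranking $\succ$ of the arms such that $p_{ab}\ge0$ whenever $a\succ b$, and
$$p_{ac}\ge\min\{p_{ab},p_{bc}\}\quad\text{whenever }a\succ b\succ c .$$

**Definition 2 ($\varepsilon$-winner).** An arm $o$ is an *$\varepsilon$-winner* if $p_{co}\le\varepsilon$ for every arm $c$.

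This is the $\varepsilon$-maximum of Falahatgar et al. (2018).

**Definition 3 (PAC algorithm).** An algorithm is *$(\varepsilon,\delta)$-PAC* if, on every moderately transitive instance, it outputs an $\varepsilon$-winner with probability at least $1-\delta$.

The instance and the arrival order are fixed in advance, and arms are named by their positions. An algorithm with *arm-memory* $m$ holds at most $m$ arms at a time, including the one just read. It can duel only arms that it holds, and in a single pass it cannot recover a dropped arm. Its *sample complexity* is the maximum number of duels it makes. Our lower bounds allow the algorithm to be randomized, to remember every outcome, and to output the name of a dropped arm.

Two examples connect this model to rewards.

* Suppose that pulls give rewards $Y_a\in[0,1]$ with means $\mu_a$. Declare $a$ the winner over $b$ with probability $(1+Y_a-Y_b)/2$. Then $p_{ab}=(\mu_a-\mu_b)/2$, and the $\varepsilon$-winners are exactly the $2\varepsilon$-best arms. So the identification problem of Maiti et al. is a special case.
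* Suppose that the rewards are jointly Gaussian, and that a duel takes a fresh joint draw and is won by the larger reward. Then $p_{ab}=\Phi((\mu_a-\mu_b)/d_{ab})-1/2$, where $\Phi$ is the standard normal distribution function and $d_{ab}$ is the standard deviation of $Y_a-Y_b$. Since $d_{ac}\le d_{ab}+d_{bc}$, ranking by means satisfies Definition 1.

## 3 Lower Bounds

Fix an algorithm. A *run* consists of its random seed and the outcomes of its duels. The run determines the output and the contents of the memory at all times. Let $\mathbb P_I$ be the law of the run on instance $I$. We use three standard facts, justified in Appendix A.

**Lemma 1.** *Let $I,J$ be instances and let $E$ be a set of runs.*

1. *If no run in $E$ duels a pair on which $I$ and $J$ differ, then $\mathbb P_I(E)=\mathbb P_J(E)$.*
2. *$\mathrm{KL}(\mathbb P_I,\mathbb P_J)$ is the sum, over pairs of arms, of the expected number of duels of the pair under $I$ times the divergence of one such duel.*
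3. *With $\kappa=\mathrm{KL}(\mathbb P_I,\mathbb P_J)$, we have $\mathbb P_I(E)\le2\mathbb P_J(E)+2\kappa$ and $\mathbb P_J(E)\le2\mathbb P_I(E)+2\kappa$.*

Our instances start from a staircase whose steps are too small to measure cheaply, as in the examples of Maiti et al. We add groups of arms that look alike from outside but are strictly ordered among themselves.

**Definition 4 (Staircase instance).** Let $\varepsilon\le1/16$, $k\ge2$, $kw\le n$ and $\Delta=4\varepsilon/k$. The stream consists of block $0$, with $n-kw$ arms, followed by blocks $1,\dots,k$, with $w$ arms each. The arms are partitioned into *families*, and each family has a *level* in $\{0,\dots,k\}$. Write $\lambda_a$ for the level of the family of $a$. Arms of block $0$ are singleton families of level $0$, and arms of block $k$ have level $k$.

If $a$ and $b$ are in the same family and $a$ lies in an earlier block, then $p_{ab}=-p_{ba}=1/2$. For all other pairs, $p_{ab}=(\lambda_a-\lambda_b)\Delta$.

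**Observation 1.** *Every staircase instance is moderately transitive.*

*Proof.* Rank the families by decreasing level, and the arms within each family by increasing block, breaking ties arbitrarily. Then $a\succ b$ implies $p_{ab}\ge0$.

Let $a\succ b\succ c$. If $a$ and $c$ share a family, then $b$ belongs to it too. In that case either $p_{ac}=1/2$ or all three advantages are zero. Otherwise one of the pairs $(a,b)$ and $(b,c)$ spans two families, and its advantage is at most $(\lambda_a-\lambda_c)\Delta=p_{ac}$. ∎

**Observation 2.** *An arm is not an $\varepsilon$-winner if its family has a member in an earlier block, or if its level is at most $k/2$.*

In the second case, an arm of block $k$ has advantage at least $2\varepsilon$ over it.

**Observation 3.** *If two arms lie in different families in each of two staircase instances, and their advantage differs by $d$ between the instances, then one duel has divergence at most $6d^2$.*

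Indeed, both winning probabilities $q,q'$ lie in $[1/4,3/4]$, and the divergence is at most $(q-q')^2/(q'(1-q'))$.

We may assume that the algorithm reads the whole stream. An arm of block at most $s$ *survives block $s$* if it is in memory just after the first arm of block $s+1$ is read. At most $m$ arms survive any block.

### 3.1 Optimal sample complexity requires linear memory

**Theorem 2.** *Let $\varepsilon\le1/16$ and $m\le n/40$. Every single-pass $(\varepsilon,1/3)$-PAC algorithm with arm-memory $m$ has sample complexity $T=\Omega(\varepsilon^{-2}n\sqrt{n/m})$.*

*Proof.* Let $k=\lfloor\sqrt{n/(10m)}\rfloor\ge2$ and $w=\lfloor n/k\rfloor\ge10km$. For $s=1,\dots,k-1$, choose an arm $x_s$ uniformly from block $s$, and write $x=(x_s)$. Consider three staircase instances.

* In $J_0$, all families are singletons, and the arms of block $s$ have level $s$.
* $J_x$ is obtained from $J_0$ by raising the level of each $x_s$ to $s+1$.
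* $I_x$ is obtained from $J_x$ by merging, for each $s\ge1$, all arms of level $s$ into one family.

By Observation 2, every $\varepsilon$-winner of $I_x$ is one of the $x_s$. Let $E_x$ be the event that, for some $s$, arm $x_s$ is output or survives block $s$. Then $\mathbb P_{I_x}(E_x)\ge2/3$.

The instances $I_x$ and $J_x$ differ only on pairs formed by some $x_s$ and an arm of block $s+1$. No run outside $E_x$ duels such a pair. Applying Lemma 1(1) to the complement of $E_x$ gives $\mathbb P_{J_x}(E_x)\ge2/3$.

The law $\mathbb P_{J_0}$ does not depend on $x$, so
$$\mathbb E_x\,\mathbb P_{J_0}(E_x)\le\frac{(k-1)m+1}{w}\le\frac1{10}.$$
A fixed pair contains some $x_s$ with probability at most $2/w$, and its advantage then changes by at most $\Delta$. Lemma 1(2) and Observation 3 give $\mathbb E_x\,\mathrm{KL}(\mathbb P_{J_0},\mathbb P_{J_x})\le12\Delta^2T/w$. By Lemma 1(3),
$$\frac23\le\frac15+\frac{24\Delta^2T}{w}.$$
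Thus $T=\Omega(wk^2/\varepsilon^2)=\Omega(nk/\varepsilon^2)$. ∎

### 3.2 The full trade-off

The last proof needs blocks of size about $km$. With shorter blocks, the algorithm would retain some $x_s$ by luck and then recognize it. To reach blocks of size $O(m)$, we make the families paths of random length. Holding an arm then does not reveal whether its path began one block earlier.

**Theorem 3.** *Let $\varepsilon\le1/16$ and $\log n\le m\le n/40$. Every single-pass $(\varepsilon,1/3)$-PAC algorithm with arm-memory $m$ has sample complexity*
$$T=\Omega\Big(\frac{n^2}{m\,\varepsilon^2\log^3n}\Big).$$

*Proof.* Let $w=40m$, $k=\lfloor n/w\rfloor$ and $H=\lceil9\ln n\rceil$. If $k<2H$, then $n/m=O(\log n)$, and Theorem 2 already gives the bound. So assume $k\ge2H$.

**The distribution.** Independently for each $s\in\{1,\dots,k-1\}$, take a uniformly random perfect matching between blocks $s$ and $s+1$. Keep each edge independently with probability $4/5$. The kept edges partition the arms into paths, possibly of a single arm. These paths are the families, and the level of a path is the index of its last block. We identify an instance $I$ with its set of edges, and write $\pi(I)$ for its probability.

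For $1\le s<k$, let $X_s$ be the set of arms of block $s$ that end a path. Let $O_s$ be the set of arms of block $s+1$ that start a path. These sets have the same size $u_s$, which is binomial with mean $8m$.

Call $I$ *regular* if $u_s\ge2m$ for all $s$, and every arm has level less than its block index plus $H$. By the Chernoff bound, $u_s<2m$ has probability at most $e^{-9m/4}\le n^{-2}$. A given arm violates the second condition with probability at most $(4/5)^H\le n^{-2}$. Hence $I$ is regular with probability at least $1-2/n\ge0.95$.

In a regular instance, the arms of blocks $0$ and $1$ have level at most $H\le k/2$. Writing $\mathrm{out}$ for the output, Observation 2 gives
$$\sum_{s}\mathbb P_I(\mathrm{out}\in O_s)\ge\frac23. \tag{1}$$

**Adding an edge.** For $x\in X_s$ and $o\in O_s$, let $I+xo$ be the instance with the edge $xo$ added. A given partial matching with $u$ unmatched arms on each side has probability $\frac{u!}{w!}(4/5)^{w-u}(1/5)^u$. Therefore
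$$\pi(I+xo)=\frac4{u_s}\,\pi(I).$$

Outputting an arm that has a predecessor on its path is an error. The pairs $(I',o)$ in which $o$ has a predecessor correspond bijectively to the triples $(I,x,o)$ above, through $I'=I+xo$. The error probability averaged over $\pi$ is at most $1/3$, so
$$\frac13\ \ge\ \sum_I\pi(I)\,\Gamma(I),\qquad \Gamma(I):=\sum_{s:\,u_s>0}\frac4{u_s}\sum_{x\in X_s}\sum_{o\in O_s}\mathbb P_{I+xo}(\mathrm{out}=o). \tag{2}$$

**The added edge is hard to detect.** Fix a regular $I$, an index $s$, and $x\in X_s$. Let $F_x$ be the family of $x$ in $I$, and let $N_x$ be the number of duels involving an arm of $F_x$. Let $D_x$ be the event that no arm of $F_x$ survives block $s$.

Partition $O_s$ by level into sets $O_{s,v}$, where $s<v\le\min\{s+H,k\}$. Let $J_v$ be the staircase instance obtained from $I$ by raising the level of $F_x$ from $s$ to $v$, without merging any families. By Lemma 1(2) and Observation 3,
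$$\mathrm{KL}(\mathbb P_I,\mathbb P_{J_v})\le6H^2\Delta^2\,\mathbb E_IN_x. \tag{3}$$

For $o\in O_{s,v}$, the instances $J_v$ and $I+xo$ differ only on pairs with one arm in $F_x$ and the other in the family of $o$ in $I$. The first family lies in blocks at most $s$, and the second in blocks at least $s+1$. So no run in $D_x$ duels such a pair. Parts 1 and 3 of Lemma 1 yield
$$\sum_{o\in O_{s,v}}\mathbb P_{I+xo}(\mathrm{out}=o)\ \ge\ \mathbb P_{J_v}(\mathrm{out}\in O_{s,v},\,D_x)\ \ge\ \tfrac12\mathbb P_I(\mathrm{out}\in O_{s,v},\,D_x)-6H^2\Delta^2\,\mathbb E_IN_x .$$
Summing over the at most $H$ values of $v$,
$$\sum_{o\in O_s}\mathbb P_{I+xo}(\mathrm{out}=o)\ \ge\ \tfrac12\mathbb P_I(\mathrm{out}\in O_s,\,D_x)-6H^3\Delta^2\,\mathbb E_IN_x. \tag{4}$$

**Summation.** The families $F_x$, over all $s$ and $x\in X_s$, are disjoint. This has two consequences in every run. First, for each $s$, at least $u_s-m\ge u_s/2$ of the events $D_x$ with $x\in X_s$ occur. Second, $\sum_s\sum_{x\in X_s}N_x\le2T$.

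Substituting (4) into the definition of $\Gamma$, and using $u_s\ge2m$ and (1), we obtain
$$\Gamma(I)\ \ge\ \sum_s\mathbb P_I(\mathrm{out}\in O_s)-\frac{24H^3\Delta^2T}{m}\ \ge\ \frac23-\frac{24H^3\Delta^2T}{m}$$
for every regular $I$. Since $\Gamma\ge0$ on all instances, (2) forces $24H^3\Delta^2T/m\ge1/4$. Hence $T=\Omega(mk^2/(\varepsilon^2H^3))$, which is the claimed bound. ∎

**Corollary 4.** *Theorem 3 also holds for algorithms that need only be correct on jointly Gaussian instances, and that observe both rewards in every duel.*

*Proof.* Given blocks, families and levels as above, give an arm $a$ of block $s$ and family $F$ the reward
$$Y_a=3\Delta\lambda_a-\varepsilon s/k+Z_F,$$
where the $Z_F$ are independent standard Gaussians. We check the three properties of the instances that the proof used.

* Observation 2 holds. An earlier member of a family always beats a later one. An arm of level $k$ has advantage at least $\Phi(5\varepsilon/\sqrt2)-1/2>\varepsilon$ over an arm of level at most $k/2$.
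* Inequality (3) holds. Raising the level of $F_x$ amounts to shifting $Z_{F_x}$ by at most $3H\Delta$. This contributes at most $4.5H^2\Delta^2$ per duel involving $F_x$.
* The law of the two observed rewards differs between $J_v$ and $I+xo$ only for pairs that span the two merged families. ∎

## 4 A Matching Algorithm

Like earlier streaming algorithms, ours maintains a *king*. Suppose that advantages could be measured exactly. We could then fix $\theta\in[0,\varepsilon]$ and crown any arm whose advantage over the king exceeds $\theta$. This works because the relation "$p_{ab}>\theta$" is transitive. With noise, arms whose advantage is close to $\theta$ cannot be classified cheaply. We set these arms aside in a buffer, and randomize $\theta$ so that there are few of them.

A single random threshold does not give this guarantee directly, because the identity of the king depends on it. We therefore draw a new threshold at every step, and keep a few former kings together with their thresholds.

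**Definition 5 (Gate).** A *gate* is a pair $G=(a,\theta)$ of an arm and a number $\theta\ge0$. It *admits* the set $U(a,\theta)=\{a\}\cup\{c:p_{ca}>\theta\}$.

**Claim 1.** *If $b\in U(a,\theta)$ and $\theta'\ge\theta$, then $U(b,\theta')\subseteq U(a,\theta)$.*

*Proof.* The case $b=a$ is immediate. Otherwise $p_{ba}>\theta$. If $p_{cb}>\theta'$, then both advantages are positive, so $c\succ b\succ a$. Hence $p_{ca}\ge\min\{p_{cb},p_{ba}\}>\theta$. ∎

A gate can thus be forgotten once a later king has a gate with a higher threshold. We schedule the thresholds like the carries of a binary counter, so that only $O(\log n)$ gates are open at once. This schedule follows the logarithmic method of Bentley and Saxe (1980). Random margins were used by Jin et al. (2021), and increasing thresholds appear in the offline algorithms of Falahatgar et al. (2018).

The parameters are
$$L=\lceil\log n\rceil,\qquad A=\Big\lceil\log\frac{2(L+1)}{\delta}\Big\rceil,\qquad R=L+A(L+1),\qquad\beta=\frac{\varepsilon}{2R},$$
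$$W=nA(L+1)^2\log\big(256nA(L+1)\big),\qquad\Lambda=\ln(4W/\delta).$$
For $0\le\ell<R$, *band* $\ell$ is the interval $[\varepsilon/2+\ell\beta,\ \varepsilon/2+(\ell+1)\beta)$. All bands lie in $[\varepsilon/2,\varepsilon)$.

> **Algorithm 1**
>
> 1. Make the first arm the king, and let the list $Q$ be the unread stream. Set $n'=n$ and $f=m/(2n)$.
> 2. For each phase $0,1,\dots,L$:
>    * Start an empty buffer. Let $\eta$ be the largest number $\beta2^{-z}$, with $z$ an integer, that is at most $f\beta/(64A(L+1))$. Set $B=64\Lambda(L+1)n'/(\beta\eta)$.
>    * Call **Sweep** until $Q$ is empty, but at most $A$ times. If $Q$ is still nonempty, give up and return the king.
>    * Let $Q$ be the contents of the buffer. Set $n'\leftarrow fn'$, and then $f\leftarrow1/2$.
> 3. Return the king.
>
> **Sweep.** Let $q$ be the number of earlier sweeps, over all phases. For $t=0,1,\dots$, while $Q$ is nonempty:
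>
> 1. Let $\ell=L+q$ if $t=0$, and $\ell=\nu(t)$ otherwise. Draw $\theta$ uniformly from band $\ell$. Open the gate $(\text{king},\theta)$, and close all gates in lower bands.
> 2. Let $c$ be the first arm of $Q$. Run **Test** on $c$ and every open gate. If a round would take this sweep above $B$ duels, end the sweep at once and leave $c$ in $Q$.
> 3. Remove $c$ from $Q$. If some verdict is *below*, discard $c$. If all verdicts are *above*, make $c$ the king. Otherwise put $c$ in the buffer.
>
> **Test** of $c$ against $(a,\theta)$. For $\rho=\beta,\beta/2,\dots,\eta$, perform one round: estimate $p_{ca}$ by $\hat p$, using $\lceil\Lambda/\rho^2\rceil$ fresh duels. Return *above* if $\hat p\ge\theta+\rho$, and *below* if $\hat p\le\theta-\rho$. If no round returns, return *unclear*.

A former king is dropped as soon as it belongs to no open gate.

**Theorem 5.** *Let $2\lceil\log n\rceil+4\le m\le n$. On any moderately transitive stream of at most $n$ arms, Algorithm 1 uses one pass, arm-memory $m$, and*
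$$O\Big(\frac{n^2}{m\,\varepsilon^2}\log^9\frac n\delta\Big)$$
*duels. With probability at least $1-\delta$, it returns an $\varepsilon$-winner that lies in $U(a_1,\varepsilon/2)$, where $a_1$ is the first arm.*

*Proof.* Lemma 6 below bounds the memory and the number of duels. Call a run *accurate* if every round of every test has $|\hat p-p_{ca}|<\rho$. There are at most $A(L+1)$ sweeps, each with at most $n(L+1)$ tests by Claim 2. Each test has at most $\log(256nA(L+1))$ rounds, so there are at most $W$ rounds in all. By Hoeffding's inequality, the run is inaccurate with probability at most $2We^{-2\Lambda}\le\delta/2$. Lemmas 7 and 8 complete the proof. ∎

**Claim 2.** *Within a sweep, the gate of step $0$ stays open, and the gate of step $t\ge1$ is open exactly at the steps in $[t,t+2^{\nu(t)})$. Each step lies in at most $L+1$ of these ranges.*

*Proof.* The first integer after $t$ with a larger value of $\nu$ is $t+2^{\nu(t)}$. Ranges with the same value of $\nu$ are disjoint, and $\nu(t)<L$ because $t<n$. The gate of step $0$ has the highest band used so far, so it closes all gates of earlier sweeps. ∎

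**Lemma 6.** *Every run obeys the bounds on memory and duels in Theorem 5. Each phase starts with $|Q|\le n'$, and the buffer of phase $L$ stays empty.*

*Proof.* A phase makes at most $AB$ duels. A buffered arm has received an *unclear* verdict, which costs at least $\Lambda/\eta^2$ duels. So the buffer holds at most
$$AB\eta^2/\Lambda=64A(L+1)n'\eta/\beta\le fn'$$
arms. This gives $|Q|\le n'$ in the next phase. In phase $i$ we have $fn'=m/2^{i+1}$, which is less than $1$ for $i=L$.

During phase $0$, the memory contains at most $L+1$ gate arms, the current arm, and $m/2$ buffered arms. The king is among these. The total is at most $L+2+m/2\le m$, and no arm is read after phase $0$.

Since $\eta>f\beta/(128A(L+1))$ and $1/\beta=O(AL/\varepsilon)$, a phase makes $O(\Lambda A^4L^4\varepsilon^{-2}n'/f)$ duels. The ratio $n'/f$ is $2n^2/m$ in phase $0$, and sums to at most $2m$ over the other phases. Finally, $\Lambda$, $A$ and $L$ are all $O(\log(n/\delta))$. ∎

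**Lemma 7.** *The probability that the run is accurate and the algorithm gives up is at most $\delta/2$.*

*Proof.* Condition on the history before a sweep. This fixes the list $Q$. By Claim 2, it also fixes the set of arms *scheduled* to be tested against the gate of each step. For an opened gate $(a,\theta)$ and an arm $c$ scheduled for it, define the charge
$$\sum_{\rho\in\{\beta,\beta/2,\dots,\eta\}}\frac{2\Lambda}{\rho^2}\,\mathbf 1\big\{\rho=\beta\ \text{ or }\ |p_{ca}-\theta|<4\rho\big\}.$$

Both $a$ and $c$ are determined before $\theta$ is drawn from an interval of length $\beta$. So each indicator has conditional expectation at most $8\rho/\beta$, and the expected charge is at most $32\Lambda/(\beta\eta)$. There are at most $(L+1)n'$ scheduled pairs. The total charge of the sweep therefore has expectation at most $B/2$.

Call the sweep *heavy* if its total charge exceeds $B$. By Markov's inequality, this has conditional probability at most $1/2$. Hence the probability that some phase has $A$ heavy sweeps is at most $(L+1)2^{-A}\le\delta/2$.

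In an accurate run, a round with $\rho<\beta$ is attempted only if the preceding estimate was within $2\rho$ of both $\theta$ and $p_{ca}$. This implies $|p_{ca}-\theta|<4\rho$. The total charge thus bounds the duels needed by all attempted rounds, and a sweep that is not heavy empties $Q$. So an accurate run gives up only after $A$ heavy sweeps in one phase. ∎

**Lemma 8.** *In an accurate run that does not give up, the output $o$ is an $\varepsilon$-winner and lies in $U(a_1,\varepsilon/2)$.*

*Proof.* In an accurate run, *above* implies $p_{ca}>\theta$ and *below* implies $p_{ca}<\theta$. Two invariants hold throughout:

1. The king is admitted by every gate opened so far.
2. For each closed gate $G$, some open gate $G'$ has $U(G')\subseteq U(G)$.

Opening a gate preserves the first invariant by definition. It preserves the second by Claim 1, since the gates it closes admit the king and have lower thresholds. A newly crowned arm is admitted by all open gates, and hence by all closed ones.

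Thus every gate admits $o$. The first gate belongs to $a_1$, so $o\in U(a_1,\varepsilon/2)$. (If no gate is opened, then $o=a_1$.)

Suppose that $p_{co}>\varepsilon$ for some arm $c$. All thresholds are below $\varepsilon$, so Claim 1 shows that every gate admits $c$. Hence $c$ never receives the verdict *below*. Since $Q$ and the buffer are empty at the end, $c$ was king at some time and was later replaced. A gate $(c,\theta)$ was opened before that replacement, and it admits $o$. This gives $p_{oc}>0$, a contradiction. ∎

## 5 Random Order Arrival and a Second Pass

Algorithm 1 has near-linear cost in $n$ when it is applied to about $\sqrt n$ arms. Two such applications suffice if the first is made on a random sample. Screening against the winner of a sample is the anchor technique of Falahatgar et al. (2017, 2018).

**Theorem 9.** *There is an $(\varepsilon,\delta)$-PAC algorithm with arm-memory $O(\log n)$ and sample complexity $\tilde O(n/\varepsilon^2)$ in each of two settings: one pass in uniformly random order, and two passes in worst-case order.*

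*Proof.* Let $h=\lceil\sqrt{n\ln(4n/\delta)}\rceil$. If $h\ge n$, then $n=O(\log(n/\delta))$ and Theorem 5 suffices. Otherwise let $S$ be a uniformly random set of $h$ arms. In random order, $S$ consists of the first $h$ arms. With two passes, we choose its positions at random, use the first pass for Step 1 below, and use the second pass for the rest.

1. Run Algorithm 1 on $S$ with parameters $(\varepsilon/4,\delta/4)$, and keep its output $z$.
2. As each arm $c\notin S$ arrives, estimate $p_{cz}$ from $\lceil32\varepsilon^{-2}\ln(8n/\delta)\rceil$ duels. Say that $c$ *passes* if the estimate exceeds $3\varepsilon/8$.
3. Feed $z$, followed by the first $h-1$ passing arms as they arrive, to a second copy of Algorithm 1 with parameters $(\varepsilon,\delta/4)$. Return its output $o$.

Both copies use the length bound $h$ and memory $2\lceil\log h\rceil+4\le h$. The total number of duels is $\tilde O((h^2+n)/\varepsilon^2)=\tilde O(n/\varepsilon^2)$.

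For an arm $a$, let $C(a)=\{c:p_{ca}>\varepsilon/4\}$. Each of the following events fails with probability at most $\delta/4$.

* $S$ meets every set $C(a)$ of size at least $h$. Each such set is missed with probability at most $e^{-h^2/n}\le\delta/(4n)$.
* The first copy succeeds, so that $C(z)\cap S=\emptyset$.
* All estimates in Step 2 have error less than $\varepsilon/8$, by Hoeffding's inequality.
* The second copy succeeds. Theorem 5 applies because the screening duels are independent of this copy, so we can fix its stream by conditioning on them, on $z$, on $S$ and on the order.

Assume that all four events hold. The first two give $|C(z)|<h$. Every passing arm lies in $C(z)$, so all passing arms reach the second copy.

Suppose that $p_{co}>\varepsilon$. Since $o\in U(z,\varepsilon/2)$, Claim 1 gives $c=z$ or $p_{cz}>\varepsilon/2$. In the latter case $c\notin S$ and $c$ passes. Either way $c$ belongs to the stream of the second copy, which contradicts the success of that copy. ∎

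## 6 Conclusion

The staircase examples of Maiti, Patil and Khan defeated two particular algorithms, and storing empirical means repaired the damage. Under moderate transitivity, a staircase with hidden families defeats every single-pass algorithm. The optimal product of arm-memory and sample complexity is $n^2/\varepsilon^2$ up to logarithmic factors, and the offline sample complexity requires linear memory. Random order or a second pass removes the polynomial cost.

The lower bounds rely on the requirement that no arm beats the output by more than $\varepsilon$, and the hard instances are not strongly transitive. They are therefore consistent with the known algorithms for finding a nearly best mean. We have not determined the exact logarithmic factors, or the sample complexity when $m$ is below $2\lceil\log n\rceil+4$.

## Appendix A: Standard Inequalities

**Hoeffding's inequality.** The average of $s$ independent $[0,1]$-valued variables deviates from its mean by at least $\rho$ with probability at most $2e^{-2s\rho^2}$.

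**Chernoff bound.** For $\gamma\in(0,1)$, a binomial variable with mean $\mu$ is at most $(1-\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/2}$.

*Proof of Lemma 1.* Given the seed, the likelihood of a run is the product of the likelihoods of its duel outcomes. This gives part 1. Part 2 is the chain rule for divergence.

For part 3, let $g$ and $g'$ be densities of $\mathbb P_I$ and $\mathbb P_J$ with respect to a common measure. The reverse triangle inequality in $L^2(E)$, followed by $1-y\le-\ln y$, gives
$$\Big(\sqrt{\mathbb P_I(E)}-\sqrt{\mathbb P_J(E)}\Big)^2\le\int\big(\sqrt g-\sqrt{g'}\big)^2=2\,\mathbb E_I\Big[1-\sqrt{g'/g}\Big]\le\kappa .$$
Both inequalities now follow from $(y+z)^2\le2y^2+2z^2$. ∎
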